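# THE PRICE OF GREEDINESS IN MULTIVARIATE $m$-TERM APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d\ge2$, $1<p<\infty$, $p\ne2$. Tensor product wavelet bases approximate functions of mixed smoothness $r$ in $L_p$ at the rate $m^{-r}$, up to logarithms. However, thresholding in these bases may exceed the best $m$-term error by a factor $(\log m)^h$, where $h=(d-1)|1/2-1/p|$. We find what it costs to reduce this factor. Suppose that for some unconditional basis of $L_p([0,1)^d)$ the factor is $O((\log m)^\beta)$ and the rate is $O(m^{-r}2^{C(\log m)^\tau})$, with $\beta,\tau\ge0$. We prove that
$$\frac{\beta}{h}+\frac{\tau}{1-1/d}\ge1 .$$
For classes compactly embedded in $L_p$, every case of equality with $\tau>0$ is attained by an orthonormal basis of trigonometric polynomials. In particular, no greedy basis achieves the rate $m^{-r}$ up to logarithms. We also show that no greedy basis is universal for anisotropic classes, and we construct univariate greedy bases whose tensor powers are greedy.

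## 1. Introduction

This paper is concerned with two requirements on a basis used for multivariate $m$-term approximation. Thresholding should give nearly best approximation of each function, and smooth functions should have good approximations. We first recall what is known about them.

We identify $[0,1)^d$ with the torus $\mathbb T^d$ and work in real $L_p$. Logarithms are to base 2, and $\ll$ denotes inequality up to a factor independent of $m$ and of the other running parameters. Let $\Psi=\{\psi_k\}$ be a normalized basis for $L_p(\mathbb T^d)$. For a function $f$ and a class $F$ put
$$\sigma_m(f,\Psi)_p:=\inf_{|\Lambda|=m,\ c_k}\Big\|f-\sum_{k\in\Lambda}c_k\psi_k\Big\|_p,\qquad \sigma_m(F,\Psi)_p:=\sup_{f\in F}\sigma_m(f,\Psi)_p .$$
A greedy approximant $G_m(f,\Psi)$ retains $m$ terms of the expansion of $f$ whose coefficients are largest in modulus. The Lebesgue constant $L_m(\Psi)_p$ is the least number for which
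$$\|f-G_m(f,\Psi)\|_p\le L_m(\Psi)_p\,\sigma_m(f,\Psi)_p$$
always holds. The basis is *greedy* if these constants are bounded. Konyagin and Temlyakov [KT] showed that the greedy bases are exactly those that are unconditional and democratic. An orthonormal basis is always renormalized in $L_p$ before thresholding.

The univariate Haar basis is greedy for $1<p<\infty$ [T1]. The Lebesgue constants of its $d$th tensor power are of order $(\log m)^{h(p,d)}$, where
$$h(p,d):=(d-1)|1/2-1/p|$$
(see [T2], [W]). Kerkyacharian, Picard and Temlyakov [KPT] obtained the same upper bound in general.

**Theorem A.** *If $1<p<\infty$ and $\Psi$ is a greedy basis for $L_p(\mathbb T)$, then its tensor power satisfies $L_m(\Psi^d)_p\ll(\log m)^{h(p,d)}$, $m\ge2$.*

The space $L_p(\mathbb T^d)$ does have greedy bases, for instance isotropic wavelets. The reason for accepting the logarithm in Theorem A is the approximation power of tensor products, which we now describe.

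For $s\in\mathbb N_0^d$ write $|s|:=s_1+\dots+s_d$. Let $\delta_s f$ be the part of the Fourier series of $f$ with frequencies $\lfloor2^{s_i-1}\rfloor\le|\nu_i|<2^{s_i}$, $i=1,\dots,d$, and let $\delta^i_j:=\sum_{s:\,s_i=j}\delta_s$. For $1<q<\infty$, $r>0$ and $\mathbf r\in(0,\infty)^d$, the mixed and the anisotropic Nikol'skii classes are
$$MH^r_q:=\{f:\|\delta_sf\|_q\le2^{-r|s|}\ \text{for all } s\},\qquad NH^{\mathbf r}_q:=\{f:\|\delta^i_jf\|_q\le2^{-r_ij}\ \text{for all } i,j\}.$$
By $MW^r_q$ we denote the usual class of functions with mixed derivative of order $r$ bounded in $L_q$ (see [DTU]). With $g(\mathbf r):=(\sum_i1/r_i)^{-1}$ we have the standard embeddings
$$\Big\{f:\sum_s2^{r|s|}\|\delta_sf\|_q\le c\Big\}\subset MW^r_q\subset C\cdot MH^r_q,\qquad NH^{\mathbf r}_q\subset C\cdot MH^{g(\mathbf r)}_q.\tag{1.1}$$
Temlyakov [T3], [T4] proved that a tensor product $\mathcal U^d$ of wavelet-type trigonometric bases satisfies, when the smoothness is large enough,
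$$\sigma_m(MW^r_q,\mathcal U^d)_p\asymp m^{-r}(\log m)^{(d-1)r},\qquad \sigma_m(NH^{\mathbf r}_q,\mathcal U^d)_p\ll m^{-g(\mathbf r)}.\tag{1.2}$$
Thus one basis serves all anisotropies. This property is called *universality*.

Can some other basis, of tensor product form or not, satisfy (1.2) and be greedy? Can it at least improve the exponent in Theorem A? In Section 2 we show that, for unconditional bases, any improvement of that exponent causes a loss in (1.2) larger than every power of $\log m$.

**Theorem 1.** *Let $d\ge2$, $1<p,q<\infty$, $p\ne2$, and let $\beta,\tau\ge0$ satisfy*
$$\frac{\beta}{h(p,d)}+\frac{\tau}{1-1/d}<1.\tag{1.3}$$
*Let $\Psi$ be a normalized unconditional basis for $L_p(\mathbb T^d)$ with $L_m(\Psi)_p\ll(\log m)^\beta$, $m\ge2$. Then for every $r>0$*
$$\limsup_{m\to\infty}\ m^r\,2^{-(\log m)^\tau}\sigma_m(MW^r_q,\Psi)_p=\infty,\tag{1.4}$$
*and for all $\mathbf r\in(0,\infty)^d$ outside a set of first category*
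$$\limsup_{m\to\infty}\ m^{g(\mathbf r)}\,2^{-(\log m)^\tau}\sigma_m(NH^{\mathbf r}_q,\Psi)_p=\infty.\tag{1.5}$$

In Section 3 we prove that the range (1.3) is sharp.

**Theorem 2.** *Let $d\ge2$, $0<\theta\le1$ and $\tau=\theta(1-1/d)$. There is an orthonormal system $\Psi$ of real trigonometric polynomials with the following properties. For every $1<p<\infty$ it is an unconditional basis for $L_p(\mathbb T^d)$, and*
$$L_m(\Psi)_p\ll(\log m)^{(1-\theta)h(p,d)},\qquad m\ge2.$$
*For $1<p,q<\infty$ and $r>(1/q-1/p)_+$,*
$$\sigma_m(MH^r_q,\Psi)_p\ll m^{-r}\,2^{C(\log m)^\tau},\tag{1.6}$$
*where $C$ does not depend on $m$.*

By (1.1), the bound (1.6) carries over to $MW^r_q$, and to $NH^{\mathbf r}_q$ with $r=g(\mathbf r)$. Greedy bases are unconditional, so the cases $\beta=0$ and $\theta=1$ give the following.

**Corollary 1.** *Let $d\ge2$, $1<p,q<\infty$, $p\ne2$ and $r>(1/q-1/p)_+$. Then*
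$$\min_{\Psi}\ \limsup_{m\to\infty}\frac{\log\log\big(2+m^r\sigma_m(MW^r_q,\Psi)_p\big)}{\log\log m}=1-\frac1d,$$
*where $\Psi$ runs over all greedy bases for $L_p(\mathbb T^d)$.*

In Section 4 we return to Theorem A. For every $\tau\in(1-1/d,1)$ we construct a univariate greedy basis whose $d$th tensor power is greedy and satisfies (1.6). So the tensor product structure alone does not force the logarithm. It is forced by the rates (1.2).

The lower bounds for Lebesgue constants in [T2], [W] concern the Haar system. Later work on the multivariate Haar system changes the algorithm [DGHKT] or the number of terms being compared [C]. Schechtman [Sc] proved that certain spaces have no greedy basis at all. We know of no earlier result that limits the rates (1.2) for all greedy bases of $L_p$.

We note the scope of Theorem 1. It gives a lower bound for infinitely many $m$. It determines the critical exponent $\tau$, but not the exact order of the loss at that exponent. For $\beta>0$ unconditionality is an assumption.

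## 2. Proof of Theorem 1

Let $\Psi$ be as in Theorem 1. Put $p':=p/(p-1)$ and $\kappa:=|1/2-1/p|>0$. The biorthogonal system $\Psi^*=\{\psi_k^*\}$ is an unconditional basis for $L_{p'}$, and $\|\psi_k^*\|_{p'}\asymp1$.

The proof compares two counts, both made precise by entropy. We take dyadic rectangles of $n^d$ different shapes and expand bump functions on them in $\Psi$. The bound on $L_m$ leaves about $n^{1+\beta/\kappa}$ active basis elements at a typical point. A good approximation rate allows each of them to serve only $n^{d\tau+o(1)}$ shapes. Hence $d\le1+\beta/\kappa+d\tau$, which is the negation of (1.3).

We use two standard facts (see [LT]). If $\{e_k\}$ is an unconditional basis for $L_u$, $1<u<\infty$, then
$$\Big\|\sum c_ke_k\Big\|_u\asymp\Big\|\Big(\sum|c_ke_k|^2\Big)^{1/2}\Big\|_u .\tag{2.1}$$
If moreover $u\le2$ and the $f_j$ have disjoint supports with respect to the basis, then
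$$\Big(\sum\|f_j\|_u^2\Big)^{1/2}\ll\Big\|\sum f_j\Big\|_u.\tag{2.2}$$

The first lemma adapts [KPT, Lemma 2.3].

**Lemma 2.1.** *Let $u:=\min(p,p')$. Let $\{e_k\}$ be $\Psi$ if $p<2$ and $\Psi^*$ if $p>2$. For $|\Lambda|\le m$, $m\ge2$, we have*
$$\Big(\sum_{k\in\Lambda}|c_k|^u\Big)^{1/u}\ll(\log m)^{\beta+\kappa}\Big\|\sum_{k\in\Lambda}c_ke_k\Big\|_u .$$

*Proof.* Every normalized unconditional basis for $L_p$ has a subsequence equivalent to the unit vector basis of $\ell_p$ ([KP]; see [KPT, Section 2]). Given $\Gamma$ with $|\Gamma|\le m$, choose from this subsequence a set $\Gamma'$ disjoint from $\Gamma$ and of the same size. Apply the Lebesgue inequality to $\sum_\Gamma\psi_k+2\sum_{\Gamma'}\psi_k$, and then with $\Gamma,\Gamma'$ interchanged. This gives
$$(\log m)^{-\beta}|\Gamma|^{1/p}\ll\Big\|\sum_\Gamma\psi_k\Big\|_p\ll(\log m)^\beta|\Gamma|^{1/p}.$$
Since $|\Gamma|\le\|\sum_\Gamma\psi_k\|_p\|\sum_\Gamma\psi_k^*\|_{p'}$, in both cases $\|\sum_\Gamma e_k\|_u\gg(\log m)^{-\beta}|\Gamma|^{1/u}$.

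Arrange the moduli of the coefficients as $c_1^*\ge c_2^*\ge\dots$. For $1\le2^j\le|\Lambda|$ let $f_j$ be the sum of the terms with ranks in $(2^{j-1},2^j]$. Unconditionality gives $2^{j/u}c^*_{2^j}\ll(\log m)^\beta\|f_j\|_u$. By Hölder's inequality,
$$\Big(\sum|c_k|^u\Big)^{1/u}\le\Big(\sum_j2^j(c_{2^j}^*)^u\Big)^{1/u}\ll(\log m)^{\beta+1/u-1/2}\Big(\sum_j\|f_j\|_u^2\Big)^{1/2}.$$
Now use (2.2) and $1/u-1/2=\kappa$. ∎

A dyadic rectangle $R=I_1\times\dots\times I_d$ has *shape* $s$ if $|I_i|=2^{-s_i}$ for all $i$. Let $\mathcal D_s$ be the set of such rectangles. Fix a nonzero $C^\infty$ function $\phi$ with compact support in $(0,1)^d$ and $0\le\phi\le1$. Let $\phi_R$ be its affine copy on $R$, and put $c_0:=\|\phi\|_2^2$. Our test functions form the sets
$$F_s:=\Big\{\sum_{R\in\mathcal D_s}\epsilon_R\phi_R:\ \epsilon_R=\pm1\Big\}.$$
Write $a_{R,k}:=\langle\phi_R,\psi_k^*\rangle$ and $b_{R,k}:=\langle\phi_R,\psi_k\rangle$. For a finite family $\mathcal R$ of rectangles set
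$$a_k(\mathcal R):=\Big(\sum_{R\in\mathcal R}a_{R,k}^2\Big)^{1/2},\qquad A_{\mathcal R}:=\Big(\sum_ka_k(\mathcal R)^2\psi_k^2\Big)^{1/2}.$$
Define $b_k(\mathcal R)$ and $B_{\mathcal R}$ in the same way from $b_{R,k}$ and $\psi_k^*$.

**Lemma 2.2.** *We have*
$$\|A_{\mathcal R}\|_p\ll\Big\|\Big(\sum_{R\in\mathcal R}\chi_R\Big)^{1/2}\Big\|_p,\qquad\|B_{\mathcal R}\|_{p'}\ll\Big\|\Big(\sum_{R\in\mathcal R}\chi_R\Big)^{1/2}\Big\|_{p'}.\tag{2.3}$$
*If the rectangles are disjoint, then*
$$\sum_k\sum_{R\in\mathcal R}|a_{R,k}b_{R,k}|\le\sum_ka_k(\mathcal R)b_k(\mathcal R)\ll\sum_{R\in\mathcal R}|R|.\tag{2.4}$$

*Proof.* Let $f=\sum_{\mathcal R}\epsilon_R\phi_R$ with independent random signs. Then $A_{\mathcal R}^2=\mathbb E\sum_k|\langle f,\psi_k^*\rangle\psi_k|^2$. The Kahane–Khintchine inequality in $\ell_2$, applied pointwise, and (2.1) give $\|A_{\mathcal R}\|_p^p\ll\mathbb E\|f\|_p^p$. Khintchine's inequality yields the first bound in (2.3). The second is proved in the same way. Since $\int|\psi_k\psi_k^*|\ge1$, the middle term of (2.4) is at most $\int A_{\mathcal R}B_{\mathcal R}$, and (2.4) follows from (2.3). ∎

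Below, $x$ is a random point of $\mathbb T^d$ and all other random variables take finitely many values. **Every entropy is conditioned on $x$.** Thus $\mathsf H(Y)$ and $\mathsf H(Y|Z)$ denote the Shannon entropies of $Y$ given $x$ and given $(x,Z)$. We use the elementary properties of entropy and relative entropy found in [CT].

**Lemma 2.3.** *Let $p>2$. Suppose that the joint density of $(x,Y)$ satisfies $w_y(x)\le U_y(x)V_y(x)$, with $U_y,V_y\ge0$. Then*
$$2^{\kappa\mathsf H(Y)}\le\Big\|\Big(\sum_yU_y^2\Big)^{1/2}\Big\|_p\Big(\sum_y\|V_y\|_{p'}^{p'}\Big)^{1/p'},\tag{2.5}$$
$$2^{-\kappa\mathsf H(Y)}\le\Big(\sum_y\|U_y\|_p^p\Big)^{1/p}\Big\|\Big(\sum_yV_y^2\Big)^{1/2}\Big\|_{p'}.\tag{2.6}$$

*Proof.* Let $\alpha>0$. For a probability vector $\pi$ with entropy $H$, Jensen's inequality gives $\sum\pi_y^\alpha\ge2^{(1-\alpha)H}$. Apply this to the law of $Y$ given $x$, and then use Jensen's inequality in $x$. We obtain
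$$2^{(1/\alpha-1)\mathsf H(Y)}\le\int\Big(\sum_yw_y(x)^\alpha\Big)^{1/\alpha}dx.$$
For (2.5) take $1/\alpha=1/2+1/p'=1+\kappa$. For (2.6) take $1/\alpha=1/p+1/2=1-\kappa$. In both cases apply Hölder's inequality in $y$ and then in $x$. ∎

We turn to the combinatorial part. Fix $v\in\mathbb N^d$. For $n=2^N$ let
$$S_n:=\{s\in\mathbb N^d:\ v_in\le s_i<(v_i+1)n,\ i=1,\dots,d\},\qquad\mathcal D:=\bigcup_{s\in S_n}\mathcal D_s.$$
For $0\le j\le N$ put $s_i^{(j)}:=2^j\lfloor s_i/2^j\rfloor$. If $R\in\mathcal D_s$, let $R^{(j)}=I_1^{(j)}\times\dots\times I_d^{(j)}$ be the dyadic rectangle of shape $s^{(j)}$ containing $R$. Note that $I_i^{(j)}$ determines $I_i^{(j')}$ for $j'\ge j$.

**Definition 2.1.** Let $T\ge1$, and let $\mathcal E$ be a finite set of pairs $(R,k)$ with $R\in\mathcal D$. Suppose that $(R,k),(R',k)\in\mathcal E$ and that the shapes $s,s'$ of $R,R'$ satisfy
$$s_i'\ge s_i+T+d2^j$$
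for some $i$ and some $0\le j\le N$. Let $Q$ be obtained from $R$ by replacing its $i$th side with that of $R'$. We call $Q^{(j)}$ *forbidden* for $\mathcal E$. The set $\mathcal E$ is *$T$-admissible* if no rectangle occurring in $\mathcal E$ is contained in a forbidden rectangle.

In this notation
$$|Q^{(j)}|\le2^{d2^j}|Q|\le2^{-|s|-T}.\tag{2.7}$$

**Lemma 2.4.** *Let $1\le T\le n$ and let $\mathcal E$ be $T$-admissible. Let $(x,R,k)$ be random with $(R,k)\in\mathcal E$, and let $s$ be the shape of $R$. Assume that*
$$\mathsf H(s)\ge dN-C_0,\qquad\mathsf H(I_i^{(j)}\,|\,s_i^{(j)})\le C_0\quad\text{for all }i,j.\tag{2.8}$$
*Then for every integer $M\ge1$*
$$\mathsf H(k)\ge d(N-\log T)-C_1N/M-C_2,$$
*where $C_1=C_1(d,C_0)$ and $C_2=C_2(d,C_0,M)$.*

*Proof.* By (2.8),
$$\mathsf H(I_i^{(j)})\le N-j+C_0,\qquad\mathsf H(R^{(j)})\ge\mathsf H(s^{(j)})\ge d(N-j)-C_0.\tag{2.9}$$
Therefore
$$0\le D_j:=\sum_i\mathsf H(I_i^{(j)})-\mathsf H(R^{(j)})\le(d+1)C_0.\tag{2.10}$$
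Let $\mu$ be the law of $R$ given $x$, and let $\bar\mu$ be the product of the laws of its sides given $x$. Then $D_j$ is the mean, over $x$, of the relative entropy of the $\mu$-law of $R^{(j)}$ with respect to its $\bar\mu$-law.

Fix $j$ with $2^j\ge T$ and $j+M\le N$. For given $x$, call a value of $R^{(j)}$ a *hole* if its $\mu$-probability is zero. For a value $P$ of $R^{(j+M)}$ of positive $\mu$-probability, let $\eta(P)$ be the $\bar\mu$-probability that $R^{(j)}$ is a hole, given $R^{(j+M)}=P$. The relative entropy of the two conditional laws on $P$ is at least $-\log(1-\eta(P))\ge\eta(P)$. The chain rule gives
$$\mathbb E\,\eta(R^{(j+M)})\le D_j-D_{j+M}.\tag{2.11}$$

Call $(x,R)$ *regular* if
$$\eta(R^{(j+M)})<2^{-dM^2}\qquad\text{and}\qquad\mu(I_i^{(j)}\,|\,I_i^{(j+M)})\ge2^{-M^2},\quad i=1,\dots,d.$$
The mean of $-\log\mu(I_i^{(j)}|I_i^{(j+M)})$ is $\mathsf H(I_i^{(j)}|I_i^{(j+M)})$, which is at most $M+C_0$ by (2.8). By Markov's inequality and (2.11), the probability $\pi_j$ that $(x,R)$ is not regular satisfies
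$$\pi_j\le d(M+C_0)M^{-2}+2^{dM^2}(D_j-D_{j+M}).\tag{2.12}$$

Suppose that $(x,R)$ and $(x,R')$ are regular, that $(R,k),(R',k)\in\mathcal E$, and that $R^{(j+M)}=R'^{(j+M)}=P$. We claim that
$$|s_i-s_i'|<(d+1)2^j,\qquad i=1,\dots,d.$$
Otherwise we may assume that $s_i'\ge s_i+T+d2^j$ for some $i$. Form $Q$ as in Definition 2.1. By admissibility $Q^{(j)}$ is a hole. Every side of $Q$ is a side of $R$ or of $R'$. Hence $Q^{(j+M)}=P$, and by regularity $\bar\mu(Q^{(j)}|P)\ge2^{-dM^2}$. This contradicts $\eta(P)<2^{-dM^2}$ and proves the claim.

So, given $x$, $k$ and $R^{(j+M)}$, the vector $s^{(j)}$ takes at most $(d+2)^d$ values on the regular event. It takes at most $2^{dM}$ values altogether. Also $\mathsf H(R^{(j)}|s^{(j)})\le dC_0$ by (2.8). Consequently, by (2.12),
$$\begin{aligned}\mathsf H(R^{(j)}\,|\,R^{(j+M)},k)&\le dC_0+1+d\log(d+2)+dM\pi_j\\&\le C_1+dM2^{dM^2}(D_j-D_{j+M}),\end{aligned}$$
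where $C_1$ does not depend on $M$.

Let $j_0$ be the least of the numbers $N,N-M,N-2M,\dots$ with $2^{j_0}\ge T$. Then $j_0<\log T+M$. Sum the last inequality over $j=j_0,j_0+M,\dots,N-M$. Since $s^{(N)}$ is constant, $\mathsf H(R^{(N)})\le dC_0$. With (2.10) we get
$$\mathsf H(R^{(j_0)}|k)\le C_1N/M+C(d,C_0,M).$$
It remains to use $\mathsf H(k)\ge\mathsf H(R^{(j_0)})-\mathsf H(R^{(j_0)}|k)$ and (2.9). ∎

**Lemma 2.5.** *Let $0<\tau<1$, $g>0$ and $v\in\mathbb N^d$. Suppose that, for all $m\ge1$, $n=2^N$ and $s\in S_n$,*
$$\sigma_m(F_s,\Psi)_p\ll(2^{|s|}/m)^g\,2^{(\log m)^\tau}.\tag{2.13}$$
*Then $d\le1+\beta/\kappa+d\tau$.*

*Proof.* We let $n\to\infty$. All estimates are uniform in $s\in S_n$. Since $|s|\ll n$, we can choose an integer $t\asymp n^\tau$ such that $\sigma_m(F_s,\Psi)_p=o(1)$ for $m=2^{|s|+t}$.

*Step 1. An index set for each shape.* Put $\gamma_k:=a_k(\mathcal D_s)b_k(\mathcal D_s)$ and $\Lambda_s:=\{k:\gamma_k\ge2^{-|s|-2t}\}$. We claim that
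$$|\Lambda_s|\ll2^{|s|+2t},\qquad\sum_{R\in\mathcal D_s}\sum_{k\in\Lambda_s}|a_{R,k}b_{R,k}|\ge c_0-o(1).\tag{2.14}$$
The first bound holds because $\sum\gamma_k\ll1$ by (2.4).

For the second, choose $f\in F_s$ uniformly at random and set $Z_k:=\langle f,\psi_k^*\rangle\langle f,\psi_k\rangle$. Then
$$\sum_kZ_k=\|f\|_2^2=c_0,\qquad\mathbb EZ_k=\sum_{R\in\mathcal D_s}a_{R,k}b_{R,k},\qquad\mathbb EZ_k^2\le3\gamma_k^2.$$
The last inequality follows from the fourth moment bound for Rademacher sums. Each $f$ has an approximant $f_1$ with $\|f-f_1\|_p=o(1)$, supported on an index set $\Gamma=\Gamma(f)$ of size $2^{|s|+t}$. By unconditionality,
$$\sum_{k\notin\Gamma}|Z_k|\ll\|f-f_1\|_p\|f\|_{p'}=o(1).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{k\in\Gamma\setminus\Lambda_s}|Z_k|\le\Big(3\cdot2^{|s|+t}\sum_{k\notin\Lambda_s}\gamma_k^2\Big)^{1/2}\ll2^{-t/2}.$$
Hence $\sum_{k\in\Lambda_s}\mathbb EZ_k\ge c_0-o(1)$, and (2.14) follows.

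From now on we use only (2.14), Lemma 2.1, and the fact that $\Psi,\Psi^*$ are biorthogonal unconditional bases with norms of order 1. These statements are unchanged if $(\Psi,p)$ and $(\Psi^*,p')$ are interchanged. So we may assume $p>2$.

*Step 2. Removal of small entries.* Put $\tilde a_{R,k}:=|R|^{-1/p}|a_{R,k}|$ and $\tilde b_{R,k}:=|R|^{-1/p'}|b_{R,k}|$. Hölder's inequality gives $\tilde a_{R,k}\le\|\psi_k^*\chi_R\|_{p'}$. Together with (2.2), applied to the expansion of $\phi_R$ in $\Psi^*$, this yields
$$\sum_{R\in\mathcal D_s}\tilde a_{R,k}^{\,p'}\ll1,\qquad\sum_k\tilde b_{R,k}^{\,2}\ll1.\tag{2.15}$$
Let $\lambda:=2^{-3t/(2-p')}$. By Cauchy–Schwarz and (2.15), the pairs with $\tilde a_{R,k}<\lambda$ contribute to the sum in (2.14) at most
$$C2^{-|s|}\big(\lambda^{2-p'}|\Lambda_s|\big)^{1/2}2^{|s|/2}\ll2^{-t/2}.$$
Let $\mathcal E_0$ consist of all $(R,k)$ with $R\in\mathcal D_s$, $s\in S_n$, $k\in\Lambda_s$ and $\tilde a_{R,k}\ge\lambda$. By (2.15), each $k$ occurs in at most $Cn^d\lambda^{-p'}\le2^{Kt}$ of these pairs. Here $K$ is a constant and $n$ is large.

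*Step 3. Removal of forbidden rectangles.* Put $T:=(2K+3)t$, and let $\Omega$ be the union of the rectangles forbidden for $\mathcal E_0$. For a given $s$, there are at most $|\Lambda_s|2^{2Kt}d(N+1)$ choices of $k,R,R',i,j$ in Definition 2.1. By (2.7),
$$|\Omega|\ll n^dN\,2^{(2K+2)t-T}=o(1).$$
Delete from $\mathcal E_0$ all pairs with $R\subset\Omega$. The remaining set $\mathcal E$ is $T$-admissible. By (2.4), the deleted pairs of any one shape contribute $O(|\Omega|)$ to (2.14). Thus for large $n$ and all $s\in S_n$,
$$z_s:=\sum_{(R,k)\in\mathcal E,\ R\in\mathcal D_s}|a_{R,k}b_{R,k}|\int|\psi_k\psi_k^*|\ \ge\ c_0/2.$$

*Step 4. Three entropy estimates.* Let $(x,R,k)$ have the density
$$w(x,R,k):=n^{-d}z_s^{-1}\,|a_{R,k}\psi_k(x)|\,|b_{R,k}\psi_k^*(x)|,\qquad(R,k)\in\mathcal E,\ R\in\mathcal D_s.$$
The shape $s$ is then uniformly distributed on $S_n$. Each bound for a marginal density below follows from $z_s\gg1$ and the Cauchy–Schwarz inequality.

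(a) The density of $(x,s)$ is $\ll n^{-d}A_{\mathcal D_s}B_{\mathcal D_s}$. By (2.6) and (2.3),
$$2^{-\kappa\mathsf H(s)}\ll n^{-d}\Big(\sum_{s\in S_n}\|A_{\mathcal D_s}\|_p^p\Big)^{1/p}\|B_{\mathcal D}\|_{p'}\ll n^{-d+d/p+d/2}=n^{-d\kappa}.$$
This is the first condition in (2.8).

(b) Fix $i,j$ and condition on $s_i^{(j)}=l$. Let $S'\subset S_n$ be the corresponding set of shapes. For a dyadic interval $I$ of length $2^{-l}$, let $\mathcal R(I)$ consist of the rectangles with shape in $S'$ whose $i$th side lies in $I$. The conditional density of $(x,I_i^{(j)})$ is $\ll|S'|^{-1}A_{\mathcal R(I)}B_{\mathcal R(I)}$. Since $\sum_{R\in\mathcal R(I)}\chi_R(x)=|S'|\chi_I(x_i)$, (2.3) gives
$$\Big\|\Big(\sum_IA_{\mathcal R(I)}^2\Big)^{1/2}\Big\|_p\ll|S'|^{1/2},\qquad\|B_{\mathcal R(I)}\|_{p'}\ll|S'|^{1/2}|I|^{1/p'}.$$
By (2.5), the entropy of $I_i^{(j)}$ under this conditioning is bounded by a constant. Averaging over $l$ gives the second condition in (2.8).

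(c) The index $k$ lies in $\Lambda:=\bigcup_{s\in S_n}\Lambda_s$, and $\log|\Lambda|\ll n$. The density of $(x,k)$ is $\ll n^{-d}a_k(\mathcal D)|\psi_k|\,b_k(\mathcal D)|\psi_k^*|$. By (2.5), Lemma 2.1, (2.1) and (2.3),
$$2^{\kappa\mathsf H(k)}\ll n^{-d}\|A_{\mathcal D}\|_p\Big(\sum_{k\in\Lambda}b_k(\mathcal D)^{p'}\Big)^{1/p'}\ll n^{-d+\beta+\kappa}\|A_{\mathcal D}\|_p\|B_{\mathcal D}\|_{p'}\ll n^{\beta+\kappa}.$$
Hence $\mathsf H(k)\le(1+\beta/\kappa)N+O(1)$.

We have $\log T=\tau N+O(1)$, so $T\le n$ for large $n$ and Lemma 2.4 applies. Dividing by $N$ and letting $N\to\infty$, we get
$$1+\beta/\kappa\ge d(1-\tau)-C_1/M.$$
Finally let $M\to\infty$. ∎

*Proof of Theorem 1.* After increasing $\tau$ slightly we may assume $\tau>0$. Condition (1.3) means that $d>1+\beta/\kappa+d\tau$. So by Lemma 2.5, (2.13) fails for every choice of $g$ and $v$.

Each $f\in F_s$ satisfies $\|\partial^\alpha f\|_\infty\le C_\alpha2^{\alpha\cdot s}$. Hence, for every fixed integer $l\ge1$,
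$$\|\delta_{s'}f\|_q\ll\prod_i\min(1,2^{l(s_i-s_i')}),\qquad\|\delta_j^if\|_q\ll\min(1,2^{l(s_i-j)}).$$
Taking $l$ large and using (1.1), we find
$$F_s\subset C2^{r|s|}MW^r_q,\qquad F_s\subset C2^{\max_ir_is_i}NH_q^{\mathbf r}.\tag{2.16}$$
If (1.4) failed, (2.13) would hold with $g=r$ for all large $m$. It would also hold for the remaining $m$, since $\|f\|_p\le1$ on $F_s$. This proves (1.4).

For $K\in\mathbb N$ let $E_K$ be the set of $\mathbf r\in(0,\infty)^d$ such that
$$\sigma_m(F_s,\Psi)_p\le K\,2^{\max_ir_is_i}\,m^{-g(\mathbf r)}\,2^{(\log m)^\tau}\qquad\text{for all }s\text{ and }m\ge1.$$
These sets are relatively closed. By (2.16), their union contains every $\mathbf r$ for which (1.5) fails. It is enough to show that they have no interior points.

Suppose that $\mathbf r^0$ is interior to $E_K$, and put $g:=g(\mathbf r^0)$. For $s\in(0,\infty)^d$ define $\mathbf r(s):=(g|s|/s_i)_{i=1}^d$. This map is continuous and constant on rays, and it takes the value $\mathbf r^0$ at $s=(1/r_i^0)_i$. Hence $\mathbf r(s)\in E_K$ on an open cone. The cone contains a cube $v+[0,1]^d$ with $v\in\mathbb N^d$, and therefore all the corresponding sets $S_n$. Since $g(\mathbf r(s))=g$ and $r_i(s)s_i=g|s|$, we obtain (2.13), a contradiction. ∎

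## 3. Proof of Theorem 2

Our bases consist of shifted Dirichlet kernels, as does the system $\mathcal U^d$ of [T3]. We merge neighbouring dyadic blocks so that few of the merged blocks have comparable size. The three lemmas of this section hold for all $d\ge1$.

Let $0\le a\le b$ be integers. The univariate dyadic blocks with numbers $a,\dots,b$ fill one symmetric interval $J$ of frequencies if $a=0$, and two intervals $J,-J$ if $a>0$. In both cases $|J|\asymp2^b$. Consider
$$|J|^{-1/2}\sum_{\nu\in J}e^{2\pi i\nu(x-l/|J|)},\qquad l=0,\dots,|J|-1.$$
If $a=0$ these functions are real and we keep them. If $a>0$ we take their real and imaginary parts, multiplied by $\sqrt2$. We obtain a real orthonormal basis $\mathcal U[a,b]$ of the polynomials with these frequencies. To a function with index $l$ we attach the interval $[l/|J|,(l+1)/|J|)$.

Let $\mathcal P$ be a partition of $\mathbb N_0^d$ into finite boxes $B=\prod_i\{a_i,\dots,b_i\}$. We call $b=(b_i)$ the *corner* of $B$ and $|b|$ its *level*. Set
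$$\mathcal U_B:=\mathcal U[a_1,b_1]\times\dots\times\mathcal U[a_d,b_d],\qquad\mathcal U_{\mathcal P}:=\bigcup_{B\in\mathcal P}\mathcal U_B.$$
The system $\mathcal U_{\mathcal P}$ is orthonormal and spans all real trigonometric polynomials. Each $u\in\mathcal U_B$ has an attached rectangle $R_u$ with sides $\asymp2^{-b_i}$. Every point lies in at most $2^d$ of the rectangles $R_u$, $u\in\mathcal U_B$.

**Lemma 3.1.** *For $1<p<\infty$ and finite sums,*
$$\Big\|\sum c_uu\Big\|_p\asymp\Big\|\Big(\sum c_u^2|R_u|^{-1}\chi_{R_u}\Big)^{1/2}\Big\|_p.\tag{3.1}$$
*In particular, $\mathcal U_{\mathcal P}$ is an unconditional basis for $L_p$ and $\|u\|_p\asymp|R_u|^{1/p-1/2}$.*

*Proof.* Let $f=\sum c_uu$, and denote the square function in (3.1) by $Sf$. The frequencies belonging to $B$ split into at most $2^d$ rectangles $J$, products of the intervals above. Let $f_J$ be the part of $f$ with spectrum in $J$. If $u\in\mathcal U_B$ and $y$ is the lower vertex of $R_u$, then
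$$|c_u||R_u|^{-1/2}\le\sum_J|f_J(y)|,$$
where the sum is over the rectangles $J$ of $B$.

The function $f_J$ is reproduced by convolution with a product of modulated de la Vallée Poussin kernels of orders $\asymp2^{b_i}$. Their standard decay gives $|f_J(y)|\ll\mathcal Mf_J(x)$ for $x\in R_u$. Here $\mathcal M$ is the composition of the Hardy–Littlewood maximal operators in the $d$ variables. By the Fefferman–Stein inequality [FS], summing now over the rectangles of all boxes,
$$\|Sf\|_p\ll\Big\|\Big(\sum_J|f_J|^2\Big)^{1/2}\Big\|_p.$$
Each multiplier $\sum_J\pm\chi_J$ is constant on the dyadic frequency rectangles of every orthant. The Marcinkiewicz multiplier theorem and Khintchine's inequality therefore bound the right side by $C\|f\|_p$.

The opposite inequality follows by duality, because $|\langle f,f'\rangle|\le\int Sf\,Sf'$ for every polynomial $f'$. ∎

Let $\omega(T)$ be the largest number of corners that have a common level and lie in one $\ell_\infty$-ball of radius $T$. The next lemma extends the estimate of [W], which corresponds to boxes consisting of single points.

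**Lemma 3.2.** *For $1<p<\infty$ and $m\ge2$ we have $L_m(\mathcal U_{\mathcal P})_p\ll\omega(C\log m)^{|1/2-1/p|}$, where $C=C(p)$.*

*Proof.* For a normalized unconditional basis,
$$L_m\ll\sup_{|\Lambda|=|\Lambda'|\le m}\Big\|\sum_\Lambda\psi_k\Big\|\Big/\Big\|\sum_{\Lambda'}\psi_k\Big\|$$
([W]; see also [KPT, Remark 4.1]). By Lemma 3.1 the norms in this quotient are equivalent to
$$\Phi_p(\Lambda):=\Big\|\Big(\sum_{u\in\Lambda}|R_u|^{-2/p}\chi_{R_u}\Big)^{1/2}\Big\|_p.$$
Let $p\ge2$ and $|\Lambda|=m$. Clearly $\Phi_p\ge m^{1/p}$, $\Phi_{p'}\le m^{1/p'}$ and $\Phi_p\Phi_{p'}\ge m$. As $\omega$ is nondecreasing, the lemma for both $p$ and $p'$ follows from
$$\Phi_p(\Lambda)\ll m^{1/p}\omega(T)^{1/2-1/p},\qquad T:=\tfrac32p\log m.\tag{3.2}$$

Suppose that $\Lambda$ has $m_\ell$ elements from boxes of level $\ell$, and let $N_\ell$ be the sum of the indicators of their rectangles. Let $E_\ell$ be the union of the sets $R_u\cap R_{u'}$ over those pairs of these elements whose corners satisfy $\|b-b'\|_\infty>T$. For such a pair $\sum_i\max(b_i,b_i')>\ell+T$. Thus $|E_\ell|\ll m_\ell^22^{-\ell-T}$, and
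$$\Big\|\Big(\sum_\ell2^{2\ell/p}N_\ell\chi_{E_\ell}\Big)^{1/2}\Big\|_p\ll m^{1/2}2^{-T/p}\sum_\ell m_\ell^{2/p}\le1.$$

Outside $E_\ell$ we have $N_\ell\le2^d\omega(T)$. For finitely many numbers $y_\ell\in[0,1]$,
$$\Big(\sum_\ell2^{2\ell/p}y_\ell\Big)^{p/2}\ll Y:=\sum_\ell2^\ell y_\ell,$$
as one sees by treating $2^\ell\le Y$ and $2^\ell>Y$ separately. Take $y_\ell=N_\ell(1-\chi_{E_\ell})/(2^d\omega(T))$ and integrate. We get
$$\int\Big(\sum_\ell2^{2\ell/p}N_\ell(1-\chi_{E_\ell})\Big)^{p/2}\ll\omega(T)^{p/2-1}\sum_\ell2^\ell\int N_\ell\ll\omega(T)^{p/2-1}m.$$
This proves (3.2). ∎

**Lemma 3.3.** *Let $0<\tau<1$. Suppose that every box of $\mathcal P$ satisfies $|b|-|a|\ll|b|^\tau$. Then $\mathcal U_{\mathcal P}$ satisfies (1.6) for $1<p,q<\infty$ and $r>(1/q-1/p)_+$.*

*Proof.* We may assume $q\le p$. Put $\alpha:=1/q-1/p$ and choose $\eta>0$ with $(1+\eta)\alpha<r$. Let $f\in MH^r_q$ and $f_B:=\sum_{s\in B}\delta_sf$. If $B$ has level $\ell$, then $\|f_B\|_q\ll2^{-r\ell+C\ell^\tau}$. By (3.1),
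$$\Big\|\sum_{u\in\mathcal U_B}c_uu\Big\|_p\asymp2^{\ell(1/2-1/p)}\|c\|_{\ell_p},$$
and likewise for $q$. Keeping the $M\ge0$ largest terms of $f_B$ therefore leaves an $L_p$ error
$$\ll\big(2^\ell/(M+1)\big)^\alpha\,2^{-r\ell+C\ell^\tau}.$$

There are at most $(\ell+1)^{d-1}$ boxes of level $\ell$. Keep all terms from boxes of level at most $n$, and keep $\lfloor2^{n-\eta j}\rfloor$ terms from each box of level $n+j$, $j\ge1$. This uses $\ll2^nn^{d-1}$ terms. The error is
$$\ll\sum_{j\ge1}(n+j)^{d-1}2^{(1+\eta)\alpha j-r(n+j)+Cn^\tau+Cj^\tau}\ll2^{-rn+C'n^\tau}.$$
Since $\tau>0$, powers of $n$ are absorbed by $2^{Cn^\tau}$, and (1.6) follows. ∎

*Proof of Theorem 2.* Take $\{0\}$ as one box. For $N\ge0$, split $\{s:2^N\le\|s\|_\infty<2^{N+1}\}$ into $2^d-1$ cubes with $2^N$ points on each side. Put
$$z:=\lceil2^{N\theta/d}\rceil,\qquad t_1:=z^{d-1},\qquad t_i:=z^{d-1}+z^{i-2},\quad i=2,\dots,d.$$
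Cut the $i$th side of each cube into intervals of $t_i$ integers. Start from the top, so that only the lowest interval may be shorter. The products of these intervals form $\mathcal P$. We have $t_i\ll2^{N\tau}\le|b|^\tau$, so Lemma 3.3 gives (1.6).

Consider two corners of equal level in one cube. Their difference is $(t_1n_1,\dots,t_dn_d)$, where the integers $n_i$ satisfy
$$z^{d-1}\sum_{i=1}^dn_i+\sum_{i=2}^dz^{i-2}n_i=0.$$
Suppose that $|n_i|<z$ for all $i\ge2$. The second sum then has modulus less than $z^{d-1}$, so both sums vanish. Successive reduction modulo $z$ gives $n_2=\dots=n_d=0$, and then $n_1=0$. Hence distinct corners of equal level in one cube differ by at least $z^d\ge2^{N\theta}$ in one of the last $d-1$ coordinates.

The number of such corners in a ball of radius $T\ge1$ is therefore
$$\ll\big(1+2^{-N\theta}\min(T,2^N)\big)^{d-1}\ll T^{(1-\theta)(d-1)}.$$
A given level occurs in boundedly many cubes, since $\|s\|_\infty\le|s|\le d\|s\|_\infty$. Thus $\omega(T)\ll T^{(1-\theta)(d-1)}$. Lemmas 3.1 and 3.2 complete the proof. ∎

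## 4. Greedy tensor products

The bases of Theorem 2 are not constructed as tensor powers. We now show that, within the class of greedy bases, tensor powers come arbitrarily close to the critical exponent.

**Theorem 4.1.** *(i) Let $d\ge2$ and $1-1/d<\tau<1$. There is an orthonormal system $\Psi$ of univariate trigonometric polynomials such that, for all $1<p<\infty$, $\Psi$ is a greedy basis for $L_p(\mathbb T)$ and $\Psi^d$ is a greedy basis for $L_p(\mathbb T^d)$. Moreover, $\Psi^d$ satisfies (1.6) for $1<q<\infty$ and $r>(1/q-1/p)_+$.*

*(ii) There is one orthonormal system $\Psi$ such that $\Psi^d$ is a greedy basis for $L_p(\mathbb T^d)$ for all $d\ge1$ and all $1<p<\infty$.*

We need a set of integers with small gaps and few representations of each sum. The random construction of dense sets with few representations is due to Erdős and Rényi [ER] and Vu [V]. We include the argument because we also need the bound on the gaps.

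**Lemma 4.1.** *Let $1-1/d<\tau<1$. There is a set $A=\{a_0<a_1<\dots\}\subset\mathbb N$ with $a_j-a_{j-1}\ll a_j^\tau$ and*
$$\sup_\ell\ \#\{b\in A^d:\ |b|=\ell\}<\infty.\tag{4.1}$$

*Proof.* Fix $\gamma\in(1-1/d,\tau)$. Put each $a\in\mathbb N$ in $A$ independently with probability $a^{-\gamma}$. The probability that $A$ misses $(a,a+a^\tau]$ is at most $\exp(-ca^{\tau-\gamma})$. By the Borel–Cantelli lemma the gap condition holds almost surely.

For positive integers $c_1,\dots,c_j$ with sum at most $d$, consider the solutions of
$$c_1y_1+\dots+c_jy_j=\ell\tag{4.2}$$
in distinct $y_i\in A$. The largest $y_i$ is at least $\ell/d$ and is determined by the others. So the expected number of solutions is
$$\ll\ell^{-\gamma}\Big(\sum_{a\le\ell}a^{-\gamma}\Big)^{j-1}\ll\ell^{-\eta},\qquad\eta:=1-d(1-\gamma)>0.$$
By independence, the probability that there are $K$ pairwise disjoint solutions is at most $(C\ell^{-\eta})^K$. This is summable in $\ell$ when $K>1/\eta$. Hence, almost surely, the size of a pairwise disjoint family of solutions is bounded uniformly over all the equations (4.2).

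Fix a set $A$ with both properties. Every solution of (4.2) has an entry in common with some member of a maximal disjoint family. Fixing this entry and its position leaves an equation with $j-1$ unknowns. By induction on $j$, the total number of solutions is uniformly bounded. Collecting equal summands in $b_1+\dots+b_d=\ell$ now gives (4.1). ∎

*Proof of Theorem 4.1.* Given an infinite set $A\subset\mathbb N$, partition $\mathbb N_0$ into the intervals $\{0,\dots,a_0\}$ and $\{a_{j-1}+1,\dots,a_j\}$, $j\ge1$. Let $\Psi$ be the corresponding univariate system of Section 3. It is greedy by Lemma 3.2, because $\omega\equiv1$ in one variable.

We have $\Psi^d=\mathcal U_{\mathcal P}$, where $\mathcal P$ is the product partition. Its set of corners is $A^d$. If (4.1) holds, then $\omega$ is bounded and $\Psi^d$ is greedy by Lemma 3.2.

For (i), take $A$ from Lemma 4.1 and apply Lemma 3.3. For (ii), take $A=\{2^j:j\ge0\}$. The largest summand in a representation of $\ell$ lies in $[\ell/d,\ell]$, so it has at most $1+\log d$ possible values. Induction on $d$ gives (4.1) for every $d$. ∎

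**Remark 4.1.** Let $\omega$ be bounded, as it is in Theorem 4.1 and in Theorem 2 with $\theta=1$. Let $a>0$ and let $\Lambda$ be finite. At each point the sum $\sum_{u\in\Lambda}|R_u|^{-2a}\chi_{R_u}$ is comparable to its largest term, and the same is true with $ap$ in place of $2a$. By (3.1),
$$\Big\|\sum_{u\in\Lambda}|R_u|^{1/2-a}u\Big\|_p^p\asymp\sum_{u\in\Lambda}|R_u|^{1-ap},\qquad1<p<\infty.$$
This is the analog of [KPT, Theorem 2] with no logarithmic factor. By [KPT, Theorem 4.1], the basis $\{|R_u|^{1/2-a}u\}$ is weight-greedy in $L_p$ with the weights $|R_u|^{1-ap}$.
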